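# A product formula for ridge and PLS shrinkage factors in the signal-to-noise directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Druilhet and Mom studied partial least squares regression (PLSR) and ridge regression (RR) along the orthogonal directions that successively maximise the signal-to-noise ratio (SNR). In those directions whose SNR is non-zero, they proved that the shrinkage factors of both methods lie in $[0,1]$ and are monotone in the tuning parameter, and that the PLSR factors decrease from one direction to the next. We obtain all these statements from one identity, proved by minimising a quadratic in one variable: each non-zero shrinkage factor is a product of ratios of penalised residual sums of squares. The identity also proves their conjecture that the RR factors decrease from one direction to the next.

*Key words:* Shrinkage factors, ridge regression, partial least squares, signal-to-noise ratio, Krylov subspace.

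*MSC:* 62J05, 62J07.

## 1 Introduction

A shrinkage factor compares a biased estimator with the ordinary least squares (OLS) estimator in a given direction. Along the eigenvectors of the cross-product matrix, the factors of RR lie in $[0,1]$, but those of PLSR need not (Frank and Friedman, 1993). Druilhet and Mom (2008) proved that both methods shrink if the eigenvectors are replaced by the SNR directions. This main result consists of their Proposition 5, on PLSR, and their Proposition 7, on RR. The first rests on two lemmas about inner products of PLS estimators. The second uses the resulting norm inequality to find the sign of a derivative at zero penalty, repeats the construction for every shifted matrix, and joins the local conclusions by a finite covering.

Related work in numerical analysis treats the same directions as Lanczos vectors. Frommer (2009) obtains monotonicity in the number of Lanczos steps from the theory of M-matrices. Schweitzer (2025) compares truncated and complete solutions by means of Ritz values and the Woodbury identity. Gerth and Soodhalter (2025) express the effect of a ridge penalty on the Lanczos coordinates through tridiagonal determinants.

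We treat PLSR and RR together, and show that each non-zero factor is a product of ratios of residual sums of squares. A residual sum of squares goes up when regressors are removed or the penalty is raised, and both propositions follow from this remark. So does the ordering of the RR factors across directions, conjectured in Section 3.3 of Druilhet and Mom (2008), of which we know no earlier proof. The whole argument is Lemma 3 and Proposition 4 below. The background facts are proved too, so no cited result is needed.

The algebra behind the product is classical. In matrix terms it is the formula for the first column of the inverse of a tridiagonal matrix in terms of elimination pivots (see Meurant, 1992). It is also well known that a pivot, being a Schur complement, is the value of a minimisation problem (see Anderson and Trapp, 1975). Our contribution is to start from these minima, which give both the formula and the shrinkage inequalities directly.

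## 2 Biased estimators and their shrinkage factors

In the centred linear model $y=X\beta+\varepsilon$, with $\beta\in\mathbb R^p$ and error variance $\sigma^2$, put $S=X'X$ and $s=X'y$. Throughout, $S$ is positive definite and $s\neq0$, so that $\widehat\beta^{\rm OLS}=S^{-1}s\neq0$. A singular $S$ is covered by replacing $\mathbb R^p$ with the range of $S$, which is the space of estimable directions and contains $s$.

### 2.1 Shrinkage factors in arbitrary directions

An estimator $\widehat\beta^*$ has shrinkage factor
$$\alpha_{x,\widehat\beta^*}=\frac{x'\widehat\beta^*}{x'\widehat\beta^{\rm OLS}}$$
in the direction $x$. Directions giving $0/0$ are disregarded. The following observation of Druilhet and Mom (2008) explains why particular directions have to be chosen.

**Proposition 1** *All the shrinkage factors of $\widehat\beta^*$ lie in $[0,1]$ if and only if $\widehat\beta^*=a\widehat\beta^{\rm OLS}$ for some $a\in[0,1]$.*

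PROOF. If $\widehat\beta^*=a\widehat\beta^{\rm OLS}$ with $a\in\mathbb R$, every factor equals $a$. Otherwise the two vectors are linearly independent. Then $x\mapsto(x'\widehat\beta^*,x'\widehat\beta^{\rm OLS})$ maps onto $\mathbb R^2$, and every real number occurs as a factor. ∎

### 2.2 Penalised regression on Krylov subspaces

Let $K_0=\{0\}$ and $K_q=\operatorname{span}(s,Ss,\dots,S^{q-1}s)$, and let $m$ be the first index with $K_{m+1}=K_m$. Thus $\dim K_q=q$ for $q\le m$, and $SK_m\subset K_m$. For $0\le u\le m$ and $\gamma\ge0$, define
$$\widehat\beta_{u,\gamma}=\underset{\beta\in K_u}{\operatorname{ArgMin}}\;L_\gamma(\beta),\qquad L_\gamma(\beta)=\|y-X\beta\|^2+\gamma\|\beta\|^2. \tag{1}$$
This is the hybrid estimator studied, for instance, by Gerth and Soodhalter (2025). It includes the three estimators of interest:
$$\widehat\beta_{u,0}=\widehat\beta^{\rm PLS}_u,\qquad \widehat\beta_{m,\gamma}=\widehat\beta^{\rm RR}_\gamma=(S+\gamma I)^{-1}s,\qquad \widehat\beta_{m,0}=\widehat\beta^{\rm OLS}. \tag{2}$$
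The first equality is the usual description of PLSR (Helland, 1988), which we take as its definition. For the others, $S+\gamma I$ maps $K_m$ injectively into itself, hence onto itself. So the unconstrained minimiser $(S+\gamma I)^{-1}s$ of $L_\gamma$ lies in $K_m$.

## 3 Shrinkage along the SNR directions

### 3.1 The SNR directions and the Krylov subspaces

The SNR in a direction $x\ne0$ is
$$\widehat\rho_x=\frac{|x'\widehat\beta^{\rm OLS}|}{\sigma\sqrt{x'S^{-1}x}}.$$
The $q$th SNR direction $w_q$ maximises $\widehat\rho_x$ among the vectors orthogonal to $w_1,\dots,w_{q-1}$. Rescaling a direction changes neither its SNR nor its shrinkage factors, so we take $\|w_q\|=1$, with either sign. The next fact is due to Druilhet and Mom (2006).

**Lemma 2** *For $1\le q\le m$, the vectors $w_1,\dots,w_q$ form an orthonormal basis of $K_q$, and $\widehat\rho_{w_q}>0$.*

PROOF. By induction, let $w_1,\dots,w_{q-1}$ span $K_{q-1}$. The vector $r=s-S\widehat\beta_{q-1,0}$ lies in $K_q$, and is orthogonal to $K_{q-1}$ by the normal equations. It is non-zero, because its coefficient on $s$ in the basis $s,\dots,S^{q-1}s$ is $1$. For $x\perp K_{q-1}$ we have $x'\widehat\beta^{\rm OLS}=x'S^{-1}r$. By the Cauchy–Schwarz inequality for $S^{-1}$, the maximum of $\widehat\rho_x$ over such $x$ is positive and is attained exactly at the non-zero multiples of $r$. ∎

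Any later direction is orthogonal to $K_m$. Its SNR is zero, and every estimator (1) has factor $0/0$ there. Hence $m$ is the index $q^*$ of Druilhet and Mom, and the factors to be studied are
$$\alpha_q(u,\gamma)=\frac{w_q'\widehat\beta_{u,\gamma}}{w_q'\widehat\beta^{\rm OLS}},\qquad 1\le q,u\le m,\quad\gamma\ge0 .$$

### 3.2 A product formula

Write $Q_\gamma(z)=\|Xz\|^2+\gamma\|z\|^2$. For $1\le q\le u\le m$, put
$$d_q(u,\gamma)=\min\bigl\{Q_\gamma(z)\;:\;z\in w_q+\operatorname{span}(w_{q+1},\dots,w_u)\bigr\}. \tag{3}$$
Since $Q_\gamma$ is positive definite, the minimum is positive and is attained at a unique point $z_q(u,\gamma)$. For $\gamma=0$, it is the residual sum of squares in the regression of the component $Xw_q$ on the later components $Xw_{q+1},\dots,Xw_u$.

**Lemma 3** *For $1\le q\le u\le m$ and $\gamma\ge0$, we have*
$$\alpha_q(u,\gamma)=\prod_{j=1}^q\frac{d_j(m,0)}{d_j(u,\gamma)}. \tag{4}$$
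*Moreover, $z_q(u,\gamma)$ has a non-zero coordinate on $w_u$.*

PROOF. Write $\widehat\beta_{u,\gamma}=b_1w_1+\dots+b_uw_u$ and put $b_0=1$. Let $c_1=w_1's$, and $c_q=-w_q'Sw_{q-1}$ for $q\ge2$. These constants depend on neither $u$ nor $\gamma$.

We hold $h=b_1w_1+\dots+b_{q-1}w_{q-1}$ fixed and minimise over the remaining coordinates. The vector $s-Sh$ lies in $K_q$, and its coordinate on $w_q$ is $c_qb_{q-1}$. Indeed, $h=0$ if $q=1$, while if $q\ge2$ the vectors $s,Sw_1,\dots,Sw_{q-2}$ lie in $K_{q-1}$. So, for $v\in\operatorname{span}(w_q,\dots,w_u)$ and $t=w_q'v$, using $v'h=0$,
$$L_\gamma(h+v)-L_\gamma(h)=Q_\gamma(v)-2v'(s-Sh)=Q_\gamma(v)-2c_qb_{q-1}\,t .$$
By (1), this is smallest at $v=\widehat\beta_{u,\gamma}-h$, where $t=b_q$. By (3) and homogeneity, the least value of $Q_\gamma(v)$ for a given $t$ is $d_q(u,\gamma)\,t^2$, attained only at $v=t\,z_q(u,\gamma)$; this also holds for $t=0$. Therefore $b_q$ minimises $d_q(u,\gamma)\,t^2-2c_qb_{q-1}t$, and
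$$b_q=\frac{c_q\,b_{q-1}}{d_q(u,\gamma)},\qquad \widehat\beta_{u,\gamma}-h=b_q\,z_q(u,\gamma). \tag{5}$$

The first equality gives $b_q=\prod_{j\le q}c_j/d_j(u,\gamma)$. For $(u,\gamma)=(m,0)$ this is $w_q'\widehat\beta^{\rm OLS}$, which is non-zero by Lemma 2. On dividing, the $c_j$ cancel and we get (4). In particular $b_1,\dots,b_u$ are non-zero, and the second equality in (5) gives $w_u'z_q(u,\gamma)=b_u/b_q\neq0$. ∎

**Proposition 4** *Let $1\le q,u\le m$ and $\gamma\ge0$. If $q>u$, then $\alpha_q(u,\gamma)=0$. If $q\le u$, then:*

*a) $0<\alpha_q(u,\gamma)\le1$, and the value $1$ occurs only for $(u,\gamma)=(m,0)$;*

*b) $\alpha_q(u,\gamma)$ is strictly decreasing in $\gamma$ and tends to $0$ as $\gamma\to\infty$;*

*c) $\alpha_q(u,\gamma)<\alpha_q(u+1,\gamma)$ if $u<m$;*

*d) $\alpha_{q+1}(u,\gamma)<\alpha_q(u,\gamma)$ if $q<m$ and $(u,\gamma)\neq(m,0)$.*

PROOF. If $q>u$, then $w_q\perp K_u$ and the factor is zero.

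Now let $j\le u$. Every vector allowed in (3) has norm at least $1$, so
$$d_j(u,\gamma+\delta)\ge d_j(u,\gamma)+\delta\qquad(\delta>0).$$
Passing from $u$ to $u+1$ enlarges the set in (3). By Lemma 3, the unique minimiser over the larger set is not in the smaller one, so
$$d_j(u+1,\gamma)<d_j(u,\gamma)\qquad(u<m).$$
By (4), these two inequalities give b) and c). They also show that each ratio $d_j(m,0)/d_j(u,\gamma)$ lies in $(0,1)$, unless $(u,\gamma)=(m,0)$, when it equals $1$. This gives a) and d). ∎

### 3.3 Shrinkage factors for PLSR and RR

By (2), the cases $\gamma=0$ and $u=m$ of Proposition 4 yield the following statement.

**Corollary 5** *In the directions $w_1,\dots,w_m$, the shrinkage factors of $\widehat\beta^{\rm PLS}_u$ $(1\le u\le m)$ and of $\widehat\beta^{\rm RR}_\gamma$ $(\gamma\ge0)$ are well defined and lie in $[0,1]$. Furthermore:*

*a) $\alpha_{w_q,\widehat\beta_u^{\rm PLS}}$ is zero for $u<q$ and increases strictly to $1$ as $u$ runs from $q$ to $m$. It is non-increasing in $q$, and strictly decreasing over $1\le q\le u+1$ when $u<m$;*

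*b) $\alpha_{w_q,\widehat\beta_\gamma^{\rm RR}}$ decreases strictly from $1$ towards $0$ as $\gamma$ runs over $[0,\infty)$;*

*c) for $\gamma>0$, $\alpha_{w_q,\widehat\beta_\gamma^{\rm RR}}$ is strictly decreasing in $q$.*

The bounds, with parts a) and b), are Propositions 5 and 7 of Druilhet and Mom (2008). In the version we used, their Proposition 7 reads "increasing" in $\gamma$. This is a misprint, since the factor equals $1$ at $\gamma=0$ and their appendix concludes that it decreases. Part c) is their conjecture.

The norm inequalities of De Jong (1995) and Goutis (1996) now follow in the way noted by Druilhet and Mom.

**Corollary 6** *The norm $\|\widehat\beta_u^{\rm PLS}\|$ is strictly increasing over $1\le u\le m$, and equals $\|\widehat\beta^{\rm OLS}\|$ at $u=m$.*

PROOF. We have $\|\widehat\beta_u^{\rm PLS}\|^2=\sum_{q=1}^m\alpha_q(u,0)^2\,(w_q'\widehat\beta^{\rm OLS})^2$. Apply Corollary 5 a). ∎

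### 3.4 Example

Take
$$S=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad s=\begin{pmatrix}1\\0\\0\end{pmatrix}.$$
Here $m=3$, the SNR directions are the coordinate axes and $\widehat\beta^{\rm OLS}=(1,1,1)'$. The shrinkage factors of an estimator are therefore its coordinates. Formulae (3) and (4) give the following values, which can be checked against the normal equations.

| Estimator | $(u,\gamma)$ | $d_1,\dots,d_u$ | $\alpha_1,\alpha_2,\alpha_3$ |
|---|---|---|---|
| OLS | $(3,0)$ | $1,\ 1,\ 1$ | $1,\ 1,\ 1$ |
| PLSR | $(2,0)$ | $3/2,\ 2$ | $2/3,\ 1/3,\ 0$ |
| PLSR | $(1,0)$ | $2$ | $1/2,\ 0,\ 0$ |
| RR | $(3,1)$ | $13/5,\ 5/2,\ 2$ | $5/13,\ 2/13,\ 1/13$ |

## 4 Discussion

PLSR and RR shrink in the SNR directions for the same reason. Both raise the minima (3), PLSR by restricting the set and RR by increasing the criterion. Each step from one direction to the next then multiplies the shrinkage factor by a number smaller than one.

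Compared with the original proof, the result for RR no longer depends on the result for PLSR or on the norm inequality. Any two penalties are compared directly, without derivatives or a covering argument. The M-matrix method of Frommer (2009) can also be adapted to give the bounds and the monotonicity in $u$ and $\gamma$. That route needs a choice of signs for the directions, together with positivity and comparison theorems for inverses of M-matrices, and the ordering in $q$ requires a further argument. In (4) the signs have cancelled with the constants $c_j$, and the bounds and all three monotonicity properties are read from one formula.
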